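# The Possible Rates of the Functional $h$-Mode: Gaps, Rational Exponents and Arbitrarily Slow Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $h$-mode of a random function is its point of largest $h$-depth. Wynne and Nagy used kernel mean embeddings to bound the error of the sample $h$-mode from above. We determine which rates actually occur. Throughout, the sample space is a separable infinite-dimensional Hilbert space, the kernel is radial and positive definite with fixed bandwidth, and the distribution has a unique $h$-mode and is not a point mass. For the Gauss kernel the expected truncated error always has exact order $n^{-\alpha}$, and this order is locally minimax. The exponents that occur are precisely $1/2$, $1/6$ and the rationals in $(0,1/10]$. For the inverse multi-quadric kernel they form an explicit sequence $1/2,1/6,1/10,1/12,1/14,3/46,\dots$. Each exponent is attained by a distribution on finitely many curves. If the spectral density of the kernel has a finite logarithmic integral, as for the Laplace and Matérn kernels, convergence can be arbitrarily slow. Under a regularity condition on the spectral tail this integral test is sharp.

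## 1 Introduction: The Deepest Point of Functional Data

In functional data analysis each observation is a curve, regarded as an element of a function space. Densities are rarely available there, so the most typical curve of a population is often defined through a statistical depth. A standard choice is the $h$-depth of Cuevas, Febrero and Fraiman [5]. Let $\mathcal X$ be a real separable Hilbert space of infinite dimension, such as $L^2([0,1])$, and let $P$ be a Borel probability measure on it.

**Definition 1.** For a probability measure $\mu$ on $(0,\infty)$ put
$$\kappa(t)=\int e^{-st^2/2}\,d\mu(s),\qquad k(x,y)=\kappa(\|x-y\|).\tag{1}$$
The *$h$-depth* is $D(x;P)=\int k(x,y)\,dP(y)$, and its maximisers are the *$h$-modes* of $P$. A unique $h$-mode is denoted by $\theta(P)$. The *sample $h$-mode* $\theta_n$ is any measurably chosen $h$-mode of the empirical measure $P_n$ of $n$ independent observations from $P$.

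The bandwidth is fixed and absorbed into $\mu$. Wynne and Nagy [16] observed that $D(\cdot;P)$ is a kernel mean embedding (KME). Up to a constant factor, (1) describes all $h$-depths on $\mathcal X$ of that kind [16, Theorem 3]. They proved that the sample depth converges uniformly at rate $\sqrt{\log n/n}$ for every $P$. For its maximiser they gave the almost complete rate
$$\|\theta_n-\theta(P)\|=O_{a.co.}\big(T(\sqrt{\log n/n})\big),\tag{2}$$
where $T(\varepsilon)$ is the diameter of the set of points whose depth is within $\varepsilon$ of the maximum [16, Theorem 6]. For the Gauss kernel and Gaussian $P$ this is $(\log n/n)^{1/4}$ [16, Example 3].

The depth therefore has one rate for all distributions, while the rate of its maximiser is left in terms of an unknown function $T$. That function is not arbitrary, because the depth is a kernel average of a positive measure. We ask what the true rate is and which values it can take.

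**Definition 2.** For $P$ with a unique $h$-mode let
$$R_n(P)=\mathbb E\min\{1,\|\theta_n-\theta(P)\|\},\qquad R_n^*(P)=\inf_{\hat\theta}\sup_Q\mathbb E_Q\min\{1,\|\hat\theta-\theta(Q)\|\}.$$
The infimum is over all estimators based on $n$ observations. The supremum is over all $Q$ with a unique $h$-mode and $H(P,Q)^2:=\int(\sqrt{dP}-\sqrt{dQ})^2\le1/n$.

The two main kernels of [16] are the Gauss kernel $e^{-t^2/2}$ and the inverse multi-quadric (IMQ) kernel $(1+t^2)^{-1/2}$. For both we prove that $R_n(P)\asymp R_n^*(P)\asymp n^{-\alpha}$ whenever $P$ has a unique $h$-mode and is not a point mass. No moment or smoothness condition on $P$ is needed. The exponents that occur are exactly
$$\text{Gauss: }\ \{\tfrac12,\tfrac16\}\cup\big(\mathbb Q\cap(0,\tfrac1{10}]\big),\qquad\text{IMQ: }\ \tfrac12,\tfrac16,\tfrac1{10},\tfrac1{12},\tfrac1{14},\tfrac3{46},\tfrac1{16},\tfrac3{50},\dots$$
In particular, $n^{-1/4}$ is not the rate of any distribution, and $n^{-1/11}$ occurs for the first kernel but not the second. For the Laplace and Matérn kernels, a single distribution can make both risks decay more slowly than any prescribed sequence tending to zero.

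**Earlier work.** Minimax lower bounds for the embedding itself are given in [4]. Fixed-bandwidth modes in $\mathbb R^d$ are usually studied under a non-degenerate Hessian [7]. Once the growth of a criterion at its optimum is known, an upper rate follows from the theory of M-estimation [15, Section 3.2]. Slow rates such as $n^{-1/6}$ are known for Fréchet means on circles and spheres [8, 6], and prescribed rates for means projected onto suitably designed sets [12]. The Łojasiewicz inequality has been applied to the mean shift algorithm in $\mathbb R^d$ [18]. Its use in infinite dimensions through a finite-dimensional reduction is due to Simon [13], and the arithmetic of Łojasiewicz exponents of holomorphic maps was studied by Płoski [11]. We use both of these ideas. What is new, to our knowledge, is the determination of all rates for a given kernel over all distributions, their realisation by finitely supported measures, and the integral test.

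Section 2 describes the possible shapes of the peak of an $h$-depth, and Section 3 converts the shape into matching upper and lower bounds. Section 4 separates kernels for which every rate is polynomial from kernels that allow arbitrarily slow convergence. Section 5 proves the two lists, and Section 6 concludes.

## 2 Radial Kernels and the $h$-Mode

We write $D=D(\cdot;P)$, $\theta=\theta(P)$ and $X\sim P$. The letters $c,C$ denote positive constants that may depend on $\kappa$ and $P$.

### 2.1 Spectral Density and Maximum Mean Discrepancy

We have $\kappa(|t|)=\int e^{it\xi}\varrho(\xi)\,d\xi$ with the *spectral density*
$$\varrho(\xi)=\int(2\pi s)^{-1/2}e^{-\xi^2/(2s)}\,d\mu(s).$$
This is an even probability density, positive and decreasing on $(0,\infty)$. Hence $\varrho(\xi)\le1/(2\xi)$ for $\xi>0$.

Call $\kappa$ *smooth* if $M_j=\int|\xi|^j\varrho(\xi)\,d\xi<\infty$ for all $j$. Along any line, $x\mapsto e^{-s\|x-y\|^2/2}$ is a shifted one-dimensional Gaussian multiplied by a constant that is at most one. For smooth $\kappa$ it follows that $D$ is infinitely Fréchet differentiable, with
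$$|D^{(j)}(x)[v,\dots,v]|\le M_j\|v\|^j.\tag{3}$$
This applies in particular to each $k(\cdot,y)$.

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space, and put $\mathrm{MMD}(P,Q)=\|D(\cdot;P)-D(\cdot;Q)\|_k$. Since $\|k(\cdot,y)\|_k=1$,
$$\mathbb E\,\mathrm{MMD}(P,P_n)^2\le 1/n,\qquad \mathrm{MMD}(P,Q)\le\int|dP-dQ|\le2H(P,Q).\tag{4}$$
Also $\|k(\cdot,x)-k(\cdot,x')\|_k=\delta(\|x-x'\|)$, where $\delta(t)=\sqrt{2-2\kappa(t)}$ is strictly increasing. For smooth $\kappa$ we have $\delta(t)\le C\min\{1,t\}$. If $\theta'$ is an $h$-mode of $Q$, the reproducing property and the Cauchy–Schwarz inequality give
$$[D(\theta;P)-D(\theta';P)]+[D(\theta';Q)-D(\theta;Q)]\le \mathrm{MMD}(P,Q)\,\delta(\|\theta'-\theta\|).\tag{5}$$
Both brackets are non-negative. The first will give the upper bounds and the second the lower bounds.

### 2.2 Flatness of the Peak

We first show that the assumption $T(\varepsilon)\to0$ made in [16] follows from uniqueness.

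**Lemma 1.** *Every $P$ has an $h$-mode. If it is unique, then*
$$G(r):=\inf\{D(\theta)-D(x):\|x-\theta\|\ge r\}>0\qquad\text{for all }r>0.$$

*Proof.* The depth is positive and vanishes at infinity, so any maximising sequence $(x_j)$ is bounded. Along a subsequence, $x_j\to x$ weakly and $\|x_j-x\|^2\to b$. Then $\|x_j-y\|^2\to\|x-y\|^2+b$ for every $y$, and so $\sup D=\mathbb E\,\kappa\big(\sqrt{\|x-X\|^2+b}\big)$. If $b>0$, this is smaller than $D(x)$, which is impossible. Thus every maximising sequence has a subsequence converging in norm to an $h$-mode. Both claims follow. ∎

**Definition 3.** A measure $P$ with a unique $h$-mode has *flatness* $\beta$ if $G(r)\asymp r^\beta$ as $r\downarrow0$, or equivalently $T(\varepsilon)\asymp\varepsilon^{1/\beta}$. It has *infinite flatness* if $G(r)=O(r^m)$ for all $m$. A real polynomial $p$ has *flatness* $\beta$ if $\min_{\|u\|=r}p(u)$ is positive and of exact order $r^\beta$ as $r\downarrow0$.

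**Reduction to finite dimension.** Let $\kappa$ be smooth and let the $h$-mode be unique. Translate so that $\theta=0$, and put $w_j(y)=\int s^je^{-s\|y\|^2/2}\,d\mu(s)$. Then
$$\nabla D(0)=\mathbb E[w_1(X)X]=0,\qquad\nabla^2D(0)=S-\bar wI,$$
where $\bar w=\mathbb Ew_1(X)>0$ and $S=\mathbb E[w_2(X)\,X\otimes X]$. The operator $S$ is positive and $\operatorname{tr}S\le\int s\,d\mu<\infty$. Hence the null space $E$ of the Hessian satisfies
$$\dim E\le\operatorname{tr}S/\bar w<\infty.\tag{6}$$
Since $0$ is a maximum and $S$ is compact, the Hessian is at most $-cI$ on $E^\perp$. After decreasing $c$, the same holds at all points near $0$.

The implicit function theorem now gives a smooth map $z$ from a neighbourhood of $0$ in $E$ to $E^\perp$, with $z(0)=0$ and $\nabla D(u+z(u))\in E$. The Hessian at $0$ annihilates $E$, so $z(u)=O(\|u\|^2)$. Define
$$F(u)=D(0)-D(u+z(u)),\qquad F_*(r)=\min_{\|u\|=r}F(u).$$
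Then $F$ is smooth, $F(u)=O(\|u\|^3)$, and $F(u)>0$ for $u\ne0$. Taylor's formula in the directions of $E^\perp$ shows that, for small $u\in E$ and $v\in E^\perp$,
$$D(0)-D(u+v)-F(u)\asymp\|v-z(u)\|^2.\tag{7}$$

**Theorem 1.** *Let $\kappa$ be smooth and let $P$ have a unique $h$-mode. Then $P$ has flatness $2$, $4$, a rational number at least $6$, or infinity. A finite flatness greater than $2$ is also the flatness of a polynomial in $\dim E$ variables.*

*Proof.* If $E=\{0\}$, then (7) and Lemma 1 give flatness $2$. Suppose $E\neq\{0\}$. If $F_*(r)=O(r^m)$ for all $m$, the flatness is infinite, since $G\le F_*$.

Otherwise choose an integer $m$ with $F_*(r)\ne O(r^m)$, and let $p$ be the Taylor polynomial of $F$ of degree $m$. The function $p_*(r)=\min_{\|u\|=r}p(u)$ equals $F_*(r)+O(r^{m+1})$ and is semialgebraic. A semialgebraic function of $r$ either vanishes near $0^+$ or is asymptotic to a non-zero multiple of a rational power of $r$ [2]. Hence $p_*(r)\sim F_*(r)\sim cr^\beta$ for a rational $\beta<m$.

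Since $F\ge0$, its cubic Taylor term vanishes and its quartic term is non-negative. If the quartic term is positive on the unit sphere, then $\beta=4$. Otherwise it vanishes at a unit vector $u$. The function $t\mapsto F(tu)$ is then $O(|t|^5)$ and non-negative for both signs of $t$. It is therefore $O(t^6)$, so $\beta\ge6$.

Finally, (7) gives $D(0)-D(x)\ge c\|x\|^\beta$ near $0$. With Lemma 1 and $G\le F_*$, this shows that $P$ has flatness $\beta$. ∎

## 3 Exact Rates Using KME

All our lower bounds come from the next lemma, which needs no smoothness. It says that a point competes with $\theta$ when its loss of depth is smaller than the sampling noise.

**Lemma 2.** *Let $P$ have a unique $h$-mode. For points $x_n\in\mathcal X$ put $g_n=k(x_n,\cdot)-k(\theta,\cdot)$ and $\sigma_n^2=\operatorname{Var}g_n(X)$. Let $t_n\in[0,1]$. Suppose that $\sup|g_n|=o(\sqrt n\,\sigma_n)$ and that, for large $n$,*
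$$\sigma_n>0,\qquad D(\theta)-D(x_n)\le\frac{\sigma_n}{4\sqrt n},\qquad\delta(t_n)\le\frac{\sigma_n}{40}.$$
*Then $R_n(P)\ge t_n/16$ and $R_n^*(P)\ge t_n/16$ for large $n$.*

*Proof.* Let $\theta'$ be an $h$-mode of any $Q$. Since $D(\theta';Q)\ge D(x_n;Q)$, inequality (5) gives
$$\mathrm{MMD}(P,Q)\,\delta(\|\theta'-\theta\|)\ge\int g_n\,d(Q-P)-\frac{\sigma_n}{4\sqrt n}.\tag{8}$$

Take first $Q=P_n$. By Lindeberg's theorem, the integral exceeds $\sigma_n/(2\sqrt n)$ with probability at least $0.3$ for large $n$. By (4), $\mathrm{MMD}(P,P_n)\le10/\sqrt n$ with probability at least $0.99$. When both events occur, $\|\theta_n-\theta\|\ge t_n$. This proves the bound on $R_n$.

Next take
$$dQ=\Big(1+\frac{g_n-\mathbb Eg_n(X)}{2\sqrt n\,\sigma_n}\Big)dP,$$
which is a probability measure for large $n$. Its density differs from $1$ by $1/(2\sqrt n)$ in $L^2(P)$, so $H(P,Q)$ and $\mathrm{MMD}(P,Q)$ are at most $1/(2\sqrt n)$. The integral in (8) equals $\sigma_n/(2\sqrt n)$, and hence $\|\theta'-\theta\|\ge t_n$. Mixing $Q$ with a sufficiently small atom at $\theta'$ makes $\theta'$ its unique $h$-mode and keeps $H(P,Q)^2\le1/n$.

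Le Cam's inequality [14, Chapter 2] gives
$$\int\min\{dP^{\otimes n},dQ^{\otimes n}\}\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18.$$
The loss is a metric, so the risks of any estimator at $P$ and at $Q$ sum to at least $t_n/8$. ∎

**Theorem 2.** *Let $\kappa$ be smooth. Let $P$ have a unique $h$-mode and not be a point mass. If $P$ has finite flatness $\beta$, then*
$$R_n(P)\asymp R_n^*(P)\asymp n^{-\alpha},\qquad\alpha=\frac1{2\beta-2},$$
*and $\|\theta_n-\theta\|=O_{a.co.}((\log n/n)^\alpha)$. If $P$ has infinite flatness, both risks decay more slowly than every power of $n$.*

*Proof.* For finite $\beta$, Lemma 1 gives $D(\theta)-D(x)\ge c\min\{1,\|x-\theta\|\}^\beta$ for all $x$. By (5), every $h$-mode $\theta'$ of every $Q$ satisfies
$$\min\{1,\|\theta'-\theta\|\}\le C\,\mathrm{MMD}(P,Q)^{1/(\beta-1)}.\tag{9}$$
With (4), this bounds $R_n$. To bound $R_n^*$, apply (9) both to $Q$ and to the empirical measure of a sample from $Q$, and use the triangle inequality. The almost complete rate follows from $\mathrm{MMD}(P,P_n)=O_{a.co.}(\sqrt{\log n/n})$, which is shown in the proof of [16, Theorem 5].

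For the lower bounds let $\theta=0$. If the flatness is infinite, let $\beta$ be any large number. If $E\ne\{0\}$, let $u_r$ minimise $F$ on the sphere of radius $r$, and put $x_r=u_r+z(u_r)$. If $E=\{0\}$, put $x_r=u_r=re$, where $e$ is a unit vector with $\mathbb P(\langle e,X\rangle\ne0)>0$. In both cases $D(0)-D(x_r)\le Cr^\beta$. By (3),
$$k(x_r,y)-k(0,y)=w_1(y)\langle u_r,y\rangle+O(r^2)$$
uniformly in $y$, and the left side is uniformly $O(r)$.

The variable $w_1(X)\langle u,X\rangle$ has mean zero. In the second case it is not almost surely zero for $u=e$. In the first case it is not almost surely zero for any non-zero $u\in E$, since $\langle Su,u\rangle=\bar w\|u\|^2>0$. As $E$ is finite-dimensional, in both cases the standard deviation of $k(x_r,X)-k(0,X)$ is at least $cr$ for small $r$.

Now take $r=c_0n^{-1/(2\beta-2)}$, so that $r^\beta=c_0^{\beta-1}r/\sqrt n$. For small $c_0$, Lemma 2 applies with $t_n$ a constant multiple of $r$. ∎

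The exponent in (2) is $1/(2\beta)$. So for a smooth kernel and finite flatness, (2) always loses a power of $n$.

**Example 1.** For the Gauss kernel, $w_1=w_2=e^{-\|y\|^2/2}$. Jensen's inequality under the probability measure $w_1\,dP/\bar w$ turns (6) into
$$\dim E\le2\log(1/D(\theta)).$$
Hence the rate is $n^{-1/2}$ whenever $e^{-1/2}<D(\theta)<1$. This constant is sharp. If $P$ is uniform on $\{-e,e\}$ with $\|e\|=1$, then $D(te)=e^{-(1+t^2)/2}\cosh t$. The maximal depth is $e^{-1/2}$, the flatness is $4$, and the rate is $n^{-1/6}$. The Gaussian measures in [16, Example 3] have flatness $2$, so their true rate is $n^{-1/2}$ when the covariance is non-zero.

## 4 Polynomial and Arbitrarily Slow Convergence

Whether infinite flatness can occur depends on the tail of $\varrho$. Call $\ell:[1,\infty)\to[1,\infty)$ *admissible* if it is non-decreasing and $\ell(\xi)=O(\sqrt\xi)$. We consider two conditions.

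**(Q)** For some admissible $\ell$ with $\int_1^\infty\frac{d\xi}{\xi\ell(\xi)}=\infty$, we have $\varrho(\xi)\le Ce^{-c\xi/\ell(\xi)}$ for all $\xi\ge1$.

**(K)** $\int_1^\infty\xi^{-2}\log(1/\varrho(\xi))\,d\xi<\infty$.

The first is a quasi-analyticity condition. It holds with $\ell=1$ for the Gauss kernel, where $\varrho$ is the normal density. It also holds with $\ell=1$ for the IMQ kernel, where $\varrho$ is the Bessel function $K_0(|\xi|)/\pi$. The second is Krein's condition from the moment problem. It holds for the Laplace and Matérn kernels, whose spectral densities decay like powers.

### 4.1 Kernels With Polynomial Rates

We use the following case of the Łojasiewicz inequality of Bierstone and Milman [1, Section 6]. Let $(L_j)$ be a positive log-convex sequence with
$$\sup_j(L_{j+1}/L_j)^{1/j}<\infty,\qquad\sum_j\frac{L_{j-1}}{jL_j}=\infty.$$
Suppose that $F$ has an isolated zero at $0\in\mathbb R^d$, and that its partial derivatives of each order $j$ are bounded by $C^{j+1}j!L_j$ on a fixed neighbourhood of $0$. Then $|F(u)|\ge c\|u\|^N$ near $0$ for some $N$.

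**Theorem 3.** *Under (Q) the kernel is smooth, and every $P$ with a unique $h$-mode has finite flatness.*

*Proof.* Put $\lambda_j=\ell(j^3)=O(j^{3/2})$. The contribution of $1\le|\xi|\le j^3$ to $M_j$ is at most $Cj!(\lambda_j/c)^{j+1}$. For $\xi\ge j^3$ the integrand is at most $C\exp(\xi^{1/3}\log\xi-c\sqrt\xi)$, which is integrable. Therefore $\kappa$ is smooth and
$$M_j\le C^jj!\,\lambda_j^{j-2}\qquad(j\ge2).\tag{10}$$

We transfer this bound to the reduced function $F$, assuming $E\neq\{0\}$. This is a form of the ultradifferentiable implicit function theorem [17], and we give a direct argument. Fix $m\ge2$ and $u_0\in E$ near $0$. Put $x_0=u_0+z(u_0)$, $\lambda=\lambda_m$, and
$$W(v)=\sum_{j=2}^m\frac{\lambda^{2-j}}{j!}D^{(j)}(x_0)[v,\dots,v].$$
By (3), (10) and polarisation, the complexification of $W$ is bounded by $1$ on a ball whose radius does not depend on $m$ or $u_0$.

Let $\Pi$ be the projection onto $E^\perp$. The operator $A=\Pi\nabla^2D(x_0)|_{E^\perp}$ has a uniformly bounded inverse. By Cauchy's estimates there are radii $\rho_1,\rho_2$, independent of $m$ and $u_0$, with the following property. For complex $u$ in the span of $E$ with $\|u\|<\rho_2$, the map
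$$\zeta\mapsto\zeta-A^{-1}\Pi\nabla W(u+\zeta)$$
is a contraction of the ball $\|\zeta\|\le\rho_1$ in the complexification of $E^\perp$. Its fixed point $\zeta(u)$ is holomorphic in $u$ and real for real $u$. The function $V(u)=W(u+\zeta(u))$ is holomorphic and bounded by $1$.

For small real $u$, consider the functions $\zeta\mapsto D(x_0+(u+\zeta)/\lambda)$ and $\zeta\mapsto W(u+\zeta)$ on a small ball of $E^\perp$. Both are concave, and both have maximisers of size $O(\|u\|)$. Their maxima are $D(0)-F(u_0+u/\lambda)$ and $V(u)$. Since $\nabla D(x_0)\in E$, Taylor's formula gives
$$F(u_0+u/\lambda)=(\text{an affine function of }u)-\lambda^{-2}V(u)+O(\|u\|^{m+1}).$$
Cauchy's estimates for $V$ now bound the partial derivatives of $F$ of order $m$ at $u_0$ by $C^mm!\lambda_m^m$.

Finally put $L_j=\prod_{i\le j}\ell(i^6)$. The ratios $L_j/L_{j-1}$ are non-decreasing and grow at most polynomially. Moreover $\sum_j1/(j\ell(j^6))=\infty$ by (Q) and the integral test. Keeping only the factors with $i\ge\sqrt m$ shows that $L_m\ge\lambda_m^{m-\sqrt m}\ge c^m\lambda_m^m$. The Łojasiewicz inequality thus applies to $F$, and the flatness is finite by the proof of Theorem 1. ∎

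### 4.2 Kernels With No Universal Rate

For a finite signed measure or integrable density $\nu$, write $\Phi\nu=\int k(\cdot,y)\,d\nu(y)$. We identify $\mathbb R$ with a line in $\mathcal X$ and use the convention $\hat f(\xi)=\int e^{-iy\xi}f(y)\,dy$. All $h$-modes of a measure on this line lie on the line. Under (K), the top of the depth can be exactly level.

**Lemma 3.** *Assume (K). For every $r>0$ there is a positive probability density on $\mathbb R$ whose set of $h$-modes contains $[-r,r]$ and is contained in $[-3r,3r]$.*

*Proof.* Constants here may depend on $r$. We begin with Ingham's construction of a bump function [9]. Put $N_j=\lceil3\log(1/\varrho(2^{j+1}))\rceil$. By (K) and monotonicity, $\sum_j2^{-j}N_j<\infty$. Let $\phi_0$ be the convolution, over all $j\ge j_0$, of $N_j$ copies of the uniform density on $[-e2^{-j},e2^{-j}]$. For large $j_0$ it is supported in $[-r/3,r/3]$. For $j\geq j_0$ and $2^j\le\xi\le2^{j+1}$ we have $|\hat\phi_0(\xi)|\le e^{-N_j}\le\varrho(\xi)^3$.

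Thus $\phi=\phi_0*\phi_0*\phi_0$ is an even probability density on $[-r,r]$. The functions $\hat\phi,\hat\phi',\hat\phi''$ are bounded, and are $O(\varrho^3)$ at infinity.

Next we bound the derivatives of $1/\varrho$. For $\xi>0$ put $Y=\xi^2/s$, where $s$ has law proportional to $s^{-1/2}e^{-\xi^2/(2s)}d\mu(s)$. Then
$$\frac{\xi\varrho'(\xi)}{\varrho(\xi)}=-\mathbb EY,\qquad\frac{\xi^2\varrho''(\xi)}{\varrho(\xi)}=\mathbb E(Y^2-Y),\qquad\mathbb Ee^{3Y/8}=\frac{\varrho(\xi/2)}{\varrho(\xi)}\le\frac1{\xi\varrho(\xi)}.$$
Jensen's inequality gives $\mathbb E(1+Y)^2\le C\,\mathbb Ee^{3Y/32}\le C(\xi\varrho(\xi))^{-1/4}$. Hence
$$|(1/\varrho)^{(j)}(\xi)|\le C\xi^{-j-1/4}\varrho(\xi)^{-5/4}\qquad(j=0,1,2).$$

Let $u$ be any even function supported in $[-4r,4r]$, with $|u|\le2$ and $\int u=0$. Then $|\hat u^{(j)}(\xi)|\le C\min\{1,|\xi|^{2-j}\}$ for $j\le2$. Define $\psi_u$ by $\hat\psi_u=\hat\phi\hat u/(2\pi\varrho)$. For $j\le2$, the $j$-th derivative of $\hat\psi_u$ is $O(|\xi|^{7/4-j})$ at zero and $O(\varrho^{7/4})$ at infinity. Two integrations by parts give $|\psi_u(y)|\le C/(1+y^2)$, uniformly in $u$. Fourier inversion gives $\Phi\psi_u=\phi*u$.

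It remains to add a background that makes the density positive. For $R\ge1$ let $b_R(y)=(1+y^2/R^2)^{-1}$ and $A_R=\Phi b_R$. Then
$$0\le A_R(0)-A_R(x)=\int(1-\cos x\xi)\,\pi Re^{-R|\xi|}\varrho(\xi)\,d\xi\le x^2/R.$$
Since $\phi*b_R\ge c/(1+y^2)$, we can fix $L$ such that $L\,\phi*b_R+\psi_u>0$ for all $R\geq1$ and all $u$ as above.

Take $R\ge\max\{1,4r^2L\}$. Let $u=1+L(A_R(0)-A_R)$ on $[-2r,2r]$. On $2r<|x|\le4r$ let $u$ be the negative constant that makes $\int u=0$, and let $u=0$ elsewhere. Then $|u|\le2$. The function $LA_R+u$ equals $LA_R(0)+1$ on $[-2r,2r]$ and is at most $LA_R(0)$ elsewhere. Since
$$\Phi(L\,\phi*b_R+\psi_u)=\phi*(LA_R+u),$$
normalising this density proves the lemma. ∎

**Theorem 4.** *Assume (K), and let $a_n\to0$ be positive. There is a measure $P$ with a unique $h$-mode such that $R_n(P)\ge a_n$ and $R_n^*(P)\ge a_n$ for all large $n$.*

*Proof.* Let $P^{(j)}$ be the measure from Lemma 3 with $r=1/j$. Let $s_j^2$ be half the variance of $k(1/j,\cdot)-k(0,\cdot)$ under $P^{(1)}$. It is positive because $P^{(1)}$ has a positive density. Choose integers $m(n)\uparrow\infty$ so slowly that
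$$s_{m(n)}\ge n^{-1/4}+40\,\delta(16a_n)$$
for large $n$. Choose positive weights $c_j$ with sum one such that $c_1\ge1/2$ and $\sum_{j>m(n)}c_j\le1/n$ for all $n$. This is possible because $m(n)$ takes each value only finitely often.

Put $P=\sum_jc_jP^{(j)}$. The point $0$ is an $h$-mode of every $P^{(j)}$, and it is the only such point. It is therefore the unique $h$-mode of $P$.

The point $x_n=1/m(n)$ is an $h$-mode of $P^{(j)}$ for every $j\le m(n)$, so $D(0)-D(x_n)\le1/n$. Since $P\ge P^{(1)}/2$, we also have $\sigma_n\ge s_{m(n)}$. Lemma 2 applies with $t_n=\min\{1,16a_n\}$. ∎

**Remark 1.** Suppose that $\log(1/\varrho(\xi))\asymp\xi/\ell(\xi)$ for an admissible $\ell$. Then exactly one of (Q) and (K) holds. For such kernels, every distribution with a unique $h$-mode has polynomially decaying risk if and only if the integral in (K) diverges. Kernels with very irregular spectral tails may satisfy neither condition, and we do not decide that case.

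**Example 2.** For $b\ge0$ consider the Bernstein function
$$\omega(v)=\int_0^{1/e}(1-e^{-tv})\,t^{-3/2}(\log(1/t))^{-b}\,dt\asymp\frac{\sqrt v}{(\log v)^b}\qquad(v\to\infty).$$
The function $e^{-\omega}$ is the Laplace transform of a positive random variable. So a multiple of $e^{-\omega(\xi^2)}$ is a mixture of centred normal densities, and it defines a smooth kernel of the form (1). All rates are polynomial when $b\le1$, and arbitrarily slow rates occur when $b>1$.

## 5 The Rates That Occur

### 5.1 Flatness of Polynomials

Put
$$\Gamma_\infty=\{1,2\}\cup(\mathbb Q\cap[3,\infty)),\qquad\Gamma_2=\{1,2,3,\dots\}\cup\{N+b/a:\ 0<b<a<N\text{ integers}\}.$$
The set $\Gamma_2=\{1,2,3,3\frac12,4,4\frac13,4\frac12,4\frac23,5,\dots\}$ appears in Płoski's work on holomorphic maps of $\mathbb C^2$ [11]. We need real versions of such statements and include their proofs.

**Lemma 4.** *(i) For every $\gamma\in\Gamma_\infty$, some real polynomial has flatness $2\gamma$. (ii) For $\gamma\geq1$, some real polynomial in at most two variables has flatness $2\gamma$ if and only if $\gamma\in\Gamma_2$.*

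*Proof.* For integer $\gamma$ use $x^{2\gamma}$. Otherwise write $\gamma=N+b/a$ with $0<b<a$. Below, $r$ denotes the norm of the argument.

(i) Here $N\ge3$. In the variables $x_0,\dots,x_a$ take
$$p=(x_a-x_0^2)^2+\sum_{i=1}^{a-1}(x_i^2-x_{i-1}x_{i+1})^2+\sum_{i=1}^{a-1}(x_0x_{i+1}-x_1x_i)^2+(x_0^{N-1}x_b)^2.$$
On the curve $x_i=t^{a+i}$ only the last square survives, and $p\sim r^{2\gamma}$.

Suppose that $p=o(r^{2\gamma})$ along a sequence tending to $0$. Then every bracket is $o(r^3)$. The first square gives $x_a=o(r)$. The first sum then gives $x_{a-1},\dots,x_1=o(r)$ in turn, so $|x_0|\sim r$. With $s=x_1/x_0$, the second sum gives $x_i=x_0s^i+o(r^2)$. The first square now yields $|s|^a\sim r$. Hence $|x_b|\sim r^{1+b/a}$, and the last square is asymptotic to $r^{2\gamma}$. This is a contradiction.

(ii) If $a<N$, take $p=(y^a-x^{a+1})^2+(x^{N-b}y^b)^2$. On the curve $(t^a,t^{a+1})$ we have $p\sim r^{2\gamma}$. If $p=o(r^{2\gamma})$ along a sequence, then $y^a=x^{a+1}+o(r^{a+1})$. This gives $|x|\sim r$ and $|y|\sim r^{1+1/a}$, and the last square again yields a contradiction.

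Conversely, let $p$ have flatness $2\gamma$. In one variable $\gamma$ is an integer, so assume there are two. A non-negative real analytic germ in two variables is a sum of two squares of analytic germs [3]. Thus $p=|g|^2$ at real points near $0$, for a complex analytic germ $g$.

By the curve selection lemma [2], there is an analytic arc from $0$ whose points minimise $p$ on their circles. Choose real linear coordinates in which the arc lies in $x>0$ and the $y$-axis is tangent neither to the arc nor to $\{g=0\}$. The arc is then $y=\varphi(x)$ for a real Puiseux series $\varphi$. The Newton–Puiseux theorem gives $g=(\text{unit})\cdot\prod_j(y-y_j(x))$. All these series have order at least one, where the order is the smallest exponent.

By the definition of flatness, every convergent real Puiseux series $\chi$ of order at least one satisfies
$$\sum_j\operatorname{ord}(\chi-y_j)\le\gamma,\qquad\text{with equality for }\chi=\varphi.\tag{11}$$
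Number the roots so that $\tau=\operatorname{ord}(\varphi-y_1)$ is the largest term for $\varphi$. Then
$$\operatorname{ord}(\varphi-y_j)=\min\{\tau,\operatorname{ord}(y_1-y_j)\}.\tag{12}$$

Let $\chi$ and $\varphi_0$ be obtained from $y_1$ and $\varphi$ by deleting all terms with exponent above $\tau$. They agree below $\tau$. If $y_1$ had no term with exponent $\tau$, then $\chi$ would be real. Each term of (11) for $\chi$ would be at least the corresponding term (12), and strictly larger for $j=1$. This contradicts (11), so the exponent $\tau$ occurs in $\chi$.

Let $q$ be the least common denominator of the exponents of $\chi$. Then $\varphi_0$ is a polynomial in $x^{1/q}$. Replacing $\varphi$ by $\varphi_0$ does not change the orders (12), so
$$\gamma=\operatorname{ord}g(x,\varphi_0(x))\in q^{-1}\mathbb Z.$$
If $q=1$, we are done. If $q>1$, the first non-integer exponent of $y_1$ lies in $[1+1/q,\tau]$. The series $y_1$ has at least $q$ distinct Puiseux conjugates, counting itself. All are among the $y_j$, and all agree with $y_1$ below that exponent. By (11) and (12), $\gamma\ge q(1+1/q)=q+1$. The denominator of $\gamma$ is therefore at most $\lfloor\gamma\rfloor-1$, which means that $\gamma\in\Gamma_2$. ∎

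### 5.2 Prescribing the Peak of the Depth

We must now realise a polynomial by a depth. The measure has to be positive, and the prescribed peak has to be its global maximum. We add a signed perturbation to a wide uniform background. A device of this kind has been used to build Gaussian mixtures with many modes; see [10].

**Theorem 5.** *Let $\kappa$ be smooth, with $t^{d-2}\kappa(t)\to0$ as $t\to\infty$. If a polynomial $p$ on $\mathbb R^d$ has flatness $\beta\ge2$, then some finitely supported $P$ on $\mathcal X$, not a point mass, has a unique $h$-mode and flatness $\beta$.*

*Proof.* Identify $\mathbb R^d$ with a subspace of $\mathcal X$, and work in it first. Fix an integer $m\ge\beta$. Let $\|\cdot\|_*$ be the supremum norm of all derivatives of order at most $m+1$. Let $J$ send a function to its derivatives of orders $1,\dots,m$ at $0$.

Choose a smooth cut-off $0\le\chi\le1$ that equals $1$ near $0$ and is supported in a ball on which $0<p<1$ away from $0$. Then $f=\chi(1-p)$ has compact support, and its unique maximiser is $0$.

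*Signed densities.* For $\psi\in L^1$ we have $\Phi\psi(x)=\int e^{i\langle x,\xi\rangle}\hat\psi(\xi)\varrho_d(\xi)\,d\xi$, where
$$\varrho_d(\xi)=\int(2\pi s)^{-d/2}e^{-\|\xi\|^2/(2s)}\,d\mu(s)$$
is positive and smooth away from $0$. Given a function in $C_c^\infty$, cut off its Fourier transform smoothly and symmetrically near $0$ and infinity. Dividing by $\varrho_d$ shows that the result is $\Phi\psi$ for a real Schwartz function $\psi$. By (3), we may then truncate $\psi$ at a small cost in $\|\cdot\|_*$.

Thus $\Phi(C_c)$ approximates every function of $C_c^\infty$ in $\|\cdot\|_*$. In particular, the linear map $J\Phi$ on $C_c$ has dense range in a finite-dimensional space, so it is onto. Fix a finite-dimensional subspace $\mathcal V\subset C_c$ on which it is bijective. For small $\eta>0$ choose $\psi\in C_c$ with $\|\Phi\psi-f\|_*\le\eta$.

*The background.* Put $L=\sup|\psi|+2$, let $\nu=L\mathbf 1_{\{\|y\|\le R\}}$, and let $A=\Phi\nu$. Two balls overlap most when they are concentric, and $\kappa$ is decreasing. Hence $A\le A(0)$ and $\nabla A(0)=0$.

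Differentiating (1) bounds the derivatives of $\kappa(\|y\|)$ of order $j$ by $C_j\|y\|^{-j}\kappa(\|y\|/2)$. By the divergence theorem, the derivatives of $A$ of orders $2,\dots,m+1$ on the unit ball are therefore
$$O\big(LR^{d-2}\kappa(R/4)\big).$$
Choose $R$ so large that they are at most $\eta$, and that the ball of radius $R$ contains the supports of $\psi$ and of all elements of $\mathcal V$.

*Discretisation and correction.* Partition this ball into finitely many small cells of positive volume. For a density $g$, let $[g]$ be the measure obtained by moving the mass of each cell to a fixed point of that cell. By (3), $\|\Phi[g]-\Phi g\|_*\to0$ as the mesh tends to zero. For a fine enough partition,
$$\|\Phi[\nu+\psi]-\Phi(\nu+\psi)\|_*\le\eta,$$
and $g\mapsto J\Phi[g]$ is bijective on $\mathcal V$, with an inverse bounded independently of $\eta$. Hence there is $g\in\mathcal V$ of size $O(\eta)$ such that
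$$J\Phi[\nu+\psi+g]=Jf.$$
For small $\eta$, the measure $[\nu+\psi+g]$ gives positive mass to every cell.

*The maximum.* Write $\Phi[\nu+\psi+g]=f+A+B$, where $\|B\|_*=O(\eta)$. Since $J(A+B)=0$, on the unit ball we have
$$|(A+B)(x)-(A+B)(0)|\le C\eta\|x\|^{m+1}.$$
As $m+1>\beta$, the right side is at most $p(x)/2$ on a ball that does not depend on $\eta\leq1$ and on which $f=1-p$. There the embedding falls below its value at $0$ by an amount between $p/2$ and $3p/2$. Outside that ball, $f\le1-c$, $A\le A(0)$ and $B=O(\eta)$. So for small $\eta$ the unique maximiser in $\mathbb R^d$ is $0$.

Let $P$ be the normalised measure. Moving from $x\in\mathbb R^d$ to $x+v$, with $v\ne0$ orthogonal to $\mathbb R^d$, lowers the depth strictly. The loss is at least $c\|v\|^2$ when $x$ and $v$ are small. Hence $0$ is the unique $h$-mode in $\mathcal X$, and the flatness is $\beta$. ∎

### 5.3 The Gauss and Inverse Multi-Quadric Depths

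**Theorem 6.** *Let $\kappa$ be the Gauss or the IMQ kernel. If $P$ has a unique $h$-mode and is not a point mass, then $R_n(P)\asymp R_n^*(P)\asymp n^{-\alpha}$ for some $\alpha>0$. The set of exponents that occur is*
$$\{\tfrac12,\tfrac16\}\cup\big(\mathbb Q\cap(0,\tfrac1{10}]\big)\qquad\text{for the Gauss kernel,}$$
$$\Big\{\frac1{4\gamma-2}:\gamma\in\Gamma_2\Big\}\qquad\text{for the IMQ kernel.}$$
*Each exponent is attained by a finitely supported $P$. The first list also holds for every kernel that satisfies (Q) and decays faster than every power of $t$.*

*Proof.* By Theorems 1 and 3, $P$ has flatness $2\gamma$ with $\gamma\in\Gamma_\infty$. Theorem 2 gives $\alpha=1/(4\gamma-2)$, and this formula maps $\Gamma_\infty$ onto the first list. If $\kappa$ decays faster than every power, Theorem 5 applies in every dimension. By Lemma 4(i), all these values then occur.

For the IMQ kernel, $w_1(y)=(1+\|y\|^2)^{-3/2}$ and $w_2(y)=3(1+\|y\|^2)^{-5/2}$. Thus $\|y\|^2w_2(y)<3w_1(y)$, and (6) gives $\dim E\le2$. By Theorem 1 and Lemma 4(ii), $\gamma\in\Gamma_2$. Conversely, Theorem 5 applies with $d\le2$, so every $\gamma\in\Gamma_2$ occurs. ∎

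**Remark 2.** The dense part of the Gauss list needs infinite dimension. For polynomials of degree at most $m$ in $d$ variables, the functions $p_*$ in the proof of Theorem 1 form a semialgebraic family. Each therefore satisfies a non-trivial algebraic equation of degree bounded in terms of $m$ and $d$, and this bounds the denominator of its leading exponent. So measures supported in a fixed finite-dimensional subspace produce only finitely many exponents $\alpha$ above any positive level.

**Remark 3.** Consider the functional projection depth of [16, Example 2], built from the univariate Gauss $h$-depth and Gaussian directions with an injective covariance operator $\Sigma$. It is the IMQ depth for the norm $\|\Sigma^{1/2}\cdot\|$. The second list therefore applies to it, provided that errors are measured in this norm and maximisers are taken in the corresponding completion of $\mathcal X$.

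## 6 Conclusion

The KME representation gives the sample $h$-depth the same rate bound for all radial kernels and all distributions. Its maximiser behaves differently. For the Gauss and IMQ kernels we found every rate that a unique $h$-mode can have, and showed that no estimator improves on the sample $h$-mode in the local minimax sense. The spatial tail of the kernel explains the difference between the two lists, since the IMQ depth can be degenerate in at most two directions. The spectral tail, when it is regular, decides whether polynomial convergence is guaranteed at all.

Two questions remain open: a criterion covering kernels that satisfy neither (Q) nor (K), and the smallest number of curves needed to produce a given exponent.
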